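# Possible and Probable Degrees of Canonical Bases of Univariate Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the relations $p_1f_1+\dots+p_mf_m=0$ between elements of a finite-dimensional quotient $\mathbb K[x]^n/\mathcal M$. We ask which pivot degrees the shifted Popov basis of these relations can have, and how often each of them occurs, for an arbitrary $\mathcal M$ and an arbitrary shift.

Over a finite field, take the $f_i$ uniformly at random and list them by nondecreasing shift. We show that $\mathcal M$ then influences the pivot degrees only through the diagonal degrees of the Hermite basis of relations. Given these, the pivot degrees are produced by a Markov chain which does not depend on $\mathcal M$, and whose transition probabilities are explicit products. This yields a cancellation-free formula for their distribution, and a lower bound on the probability of the generic degrees which is positive over every finite field. Over an arbitrary field, we characterize the degrees that occur. This extends to all shifts the classical answers for the uniform shift and for the Hermite form.

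**Keywords.** Polynomial matrix; shifted Popov form; Hermite form; invariant factors; syzygy module; finite field.

## 1 Introduction

Throughout, $\mathbb K$ is a field, $\mathbb N=\{0,1,\dots\}$, and $|\delta|$ is the sum of the entries of a tuple $\delta$. The letter $\pi$ ranges over the monic irreducible polynomials of $\mathbb K[x]$.

**Univariate relations.** Let $\mathbf M\in\mathbb K[x]^{n\times n}$ be nonsingular, and let $V$ be the quotient of $\mathbb K[x]^n$ by its row space. The dimension of $V$ is $D=\deg\det\mathbf M$. We view $\mathbf F\in\mathbb K[x]^{m\times n}$ as a column of elements $f_1,\dots,f_m$ of $V$, with module of relations
$$\mathcal R(\mathbf F)=\{\mathbf p\in\mathbb K[x]^{1\times m}\mid p_1f_1+\dots+p_mf_m=0\}.$$
The invariant factors of $\mathbf M$ are written $\phi_1,\phi_2,\dots$, where $\phi_{i+1}\mid\phi_i$ and $\phi_i=1$ for $i>n$. The exponents of $\pi$ in them form a partition $\lambda^\pi$.

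**Minimal degrees.** For a shift $\mathbf s\in\mathbb Z^m$, the module $\mathcal R(\mathbf F)$ has a unique basis in $\mathbf s$-Popov form [6]. The tuple $\delta$ of its diagonal degrees is the *$\mathbf s$-minimal degree* of $\mathbf F$. This tuple drives the algorithm of Neiger and Vu [14], whose recursion first finds $\delta$ and only then deduces the basis. Their analysis needs the bound $|\delta|\le D$, but the modulus constrains $\delta$ much more than that.

> **Problem 1.** Given $\mathbf M$ and $\mathbf s$, find the tuples $\delta$ which are the $\mathbf s$-minimal degree of some $\mathbf F$. If $\mathbb K=\mathbb F_q$ and $\mathbf F$ is uniform in $V^m$, find the probability of each.

We assume from now on that $s_1\le\dots\le s_m$. Nothing is lost, since a stable sort of $\mathbf s$ and of the rows of $\mathbf F$ only permutes $\delta$.

Let $W_i$ be the submodule generated by $f_1,\dots,f_i$, with $W_0=0$. The *Hermite degree* of $\mathbf F$ is the tuple $\mu$ with $\mu_i=\dim W_i/W_{i-1}$. It lists the diagonal degrees of the lower triangular Hermite basis of $\mathcal R(\mathbf F)$, and it equals $\delta$ when $s_{i+1}-s_i\ge D$ for all $i$. It can be studied one irreducible factor at a time, which is not the case for a general $\delta$.

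**Diagrams and layerings.** A *weight* is a tuple of real numbers with strictly increasing fractional parts. We encode $\mathbf s$ by the weight $a$ with $a_j=s_j+j/(m+1)$.

Let $t\in\mathbb R^k$ be a weight whose least entry is $t_1$, and let $\varepsilon\in\mathbb N^k$. The *diagram* of $\varepsilon$ is
$$S(t,\varepsilon)=\{t_j+l\mid 1\le j\le k,\ 0\le l<\varepsilon_j\}.$$
Its elements are *cells*, and those in $t_j+\mathbb N$ form *row $j$*. Define
$$e(t,\varepsilon)=\#\{(i,u)\mid u\in S(t,\varepsilon),\ t_i+\varepsilon_i<u\},\qquad c_j(t,\varepsilon)=\#\{i\mid t_i<t_j<t_i+\varepsilon_i\},$$
$$\rho(t,\varepsilon)=q^{-e(t,\varepsilon)}\prod_{j\ge2,\ \varepsilon_j>0}\bigl(1-q^{-c_j(t,\varepsilon)}\bigr).$$
We call $\varepsilon$ *connected* for $t$ if $c_j(t,\varepsilon)>0$ for all $j\ge 2$ with $\varepsilon_j>0$. Equivalently, either $\varepsilon=0$, or the intervals $[t_j,t_j+\varepsilon_j]$ with $\varepsilon_j>0$ together form one interval starting at $t_1$.

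A *layering* of $\delta\in\mathbb N^m$ is a decomposition $\delta=\varepsilon^1+\dots+\varepsilon^m$, where $\varepsilon^i$ is a tuple of nonnegative integers indexed by $\{i,\dots,m\}$ and padded with zeros. Layer $i$ is placed after the layers $i+1,\dots,m$, that is, at the weight
$$t^i=\bigl(a_j+\varepsilon^{i+1}_j+\dots+\varepsilon^m_j\bigr)_{i\le j\le m},$$
whose first entry $a_i$ is its least. The *type* of the layering is $(|\varepsilon^1|,\dots,|\varepsilon^m|)$. The layering is *connected* if each $\varepsilon^i$ is connected for $t^i$. Finally, set
$$\kappa_{\mathbf s}(\mu,\delta)=\sum_{\text{layerings of }\delta\text{ of type }\mu}\ \ \prod_{i=1}^m\rho(t^i,\varepsilon^i).$$

**Distribution of the minimal degree.** Our main result is that the Hermite degree carries all the influence of $\mathbf M$. This holds even for a fixed $\mathbf F$, after a random triangular transformation.

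**Theorem 1.1.** *Let $\mathbb K=\mathbb F_q$ and let $\mathbf s$ be nondecreasing.*

1. *Let $\mathbf F\in V^m$ have Hermite degree $\mu$. Let $\mathbf U$ be uniform among the unit lower triangular $m\times m$ matrices whose entries below the diagonal have degree less than $D$. Then $\mathbf{UF}$ has $\mathbf s$-minimal degree $\delta$ with probability $\kappa_{\mathbf s}(\mu,\delta)$.*
2. *A uniform $\mathbf F\in V^m$ has $\mathbf s$-minimal degree $\delta$ with probability*
$$\sum_\mu h_{\mathbf M}(\mu)\,\kappa_{\mathbf s}(\mu,\delta),$$
*where $h_{\mathbf M}$ is the distribution of the Hermite degree, given in Proposition 4.2.*

The factor $\kappa_{\mathbf s}$ does not involve $\mathbf M$, the factor $h_{\mathbf M}$ does not involve $\mathbf s$, and both are sums of nonnegative products. These sums may be long, but $\delta$ can be sampled directly, without polynomial arithmetic (Algorithm 1).

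The theorem also counts $\mathbf s$-Popov matrices by Smith form. A submodule of $\mathbb K[x]^m$ with quotient isomorphic to $V$ is the kernel of exactly $|\mathrm{Aut}\,V|$ surjections onto $V$. So if $|\delta|=D$, multiplying the probability above by $q^{mD}/|\mathrm{Aut}\,V|$ gives the number of $\mathbf s$-Popov matrices with diagonal degrees $\delta$ and the same nonconstant invariant factors as $\mathbf M$.

The closest earlier work is that of Ram [15], who solved the subspace profile problem of Bender, Coley, Robbins and Rumsey [7]. In our terms, this is the case $\mathbf s=\mathbf 0$ with $\delta$ taken up to order, and the answer is a scalar product of symmetric functions. For Popov matrices, the case $\mathbf s=\mathbf 0$, $\delta=(d,\dots,d)$ is counted in [16]. The case $\delta=(1,\dots,1)$ amounts to counting points of Hessenberg varieties [1, 16].

The entries of $\mathbf s+\delta$, up to order, also describe a vector bundle on the projective line. The corresponding counts are structure constants of the Hall algebra of [4, 11], and our averaging over $\mathbf U$ is analogous to taking a constant term in that theory. Alvarenga and Moço [3] use this algebra for $V=(\mathbb K[x]/(\pi))^r$. Their explicit results include the multiplicities for $\deg\pi=1$ and an existence criterion for $r=1$.

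We know of no earlier cancellation-free formula for general $\mathbf M$ and $\mathbf s$, nor of an earlier statement that the Hermite degree determines the distribution of $\delta$.

**Possible minimal degrees.** Call $\mu\in\mathbb N^m$ *allowed by $\mathbf M$* if $\mu=\sum_\pi\deg(\pi)\,\eta^\pi$ for tuples $\eta^\pi\in\mathbb N^m$ such that, for all $\pi$ and $k$, any $k$ entries of $\eta^\pi$ sum to at most $\lambda^\pi_1+\dots+\lambda^\pi_k$.

**Theorem 1.2.** *Let $\mathbb K$ be any field and let $\mathbf s$ be nondecreasing. A tuple $\delta\in\mathbb N^m$ is the $\mathbf s$-minimal degree of some $\mathbf F\in V^m$ if and only if it has a connected layering whose type is allowed by $\mathbf M$.*

The two extreme shifts are classical for $|\delta|=D$. For $\mathbf s=\mathbf 0$, Rosenbrock's theorem [17] says that the condition is the majorization of $\delta$ by $(\deg\phi_1,\deg\phi_2,\dots)$. The Hermite case goes back to Marques de Sá [13] and Zaballa [20].

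In between, the shift and the factorization of $\mathbf M$ interact. For example, take $m=2$, $\delta=(3,3)$ and $\mathbf M=\mathrm{diag}(\pi^2,\pi)$ with $\deg\pi=2$. The allowed types with sum $6$ are $(4,2)$ and $(2,4)$, so the only candidate layering is $(3,1)+(0,2)$. It is connected for $\mathbf s=(0,0)$ but not for $\mathbf s=(0,2)$, so $\delta$ occurs for the first shift and not for the second. For $\mathbf M=\mathrm{diag}(x^4,x^2)$, whose invariant factors have the same degrees, the type $(3,3)$ is allowed and $\delta$ occurs for every shift.

**Generic degrees.** The *generic* $\mathbf s$-minimal degree is the one obtained when the coordinates of $\mathbf F$ are independent indeterminates. It was determined by Guerrini, Lebreton and Zappatore [9]. The Schwartz–Zippel lemma shows that it occurs with probability at least $1-D/q$, which says nothing when $q\le D$. Write $\gamma_k=\prod_{j=1}^k(1-q^{-j})$, so that $\gamma_k>0.28$.

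**Theorem 1.3.** *Let $\mathbb K=\mathbb F_q$ and let $\mathbf M$ have $r$ nonconstant invariant factors. For every shift, a uniform $\mathbf F\in V^m$ has the generic minimal degree with probability at least*
$$\prod_{i=1}^{\min(m,r)}\Bigl(\gamma_{m-i}\prod_{\pi\mid\phi_i}\bigl(1-q^{-\deg\pi}\bigr)\Bigr).$$

For $r=1$, this is sharp up to the factor $\gamma_{m-1}$: for the Hermite shift, the event is that $f_1$ generates $V$.

**Outline.** Section 2 shows how to split off the element $f_1$, which leaves one equation modulo one polynomial. Section 3 finds the distribution of the degrees for that equation. Section 4 describes the Hermite degree. Section 5 assembles the proofs of the three theorems and treats the case $n=1$.

## 2 Preliminaries on shifted degrees and modules of relations

**Ordered bases.** For a weight $t\in\mathbb R^k$ and a nonzero $\mathbf p\in\mathbb K[x]^{1\times k}$, put $\|\mathbf p\|_t=\max_j(\deg p_j+t_j)$. This number lies in $t_j+\mathbb N$ for exactly one $j$, the *pivot* of $\mathbf p$. For a submodule $L\subseteq\mathbb K[x]^k$ of rank $k$, define $\delta_t(L)\in\mathbb N^k$ by
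$$\delta_t(L)_j=\min\{l\mid \|\mathbf p\|_t=t_j+l\text{ for some }\mathbf p\in L\}.$$
A matrix is *$t$-ordered* if its $j$th row has pivot $j$ for all $j$. The Popov basis of $L$ for the shift $\lfloor t\rfloor$ is $t$-ordered, so such bases exist. By the next lemma, $\delta_a(\mathcal R(\mathbf F))$ is the $\mathbf s$-minimal degree of $\mathbf F$.

**Lemma 2.1** (see [10, Sec. 3]). *Let $\mathbf P$ be a $t$-ordered basis of $L$, whose $j$th row has norm $t_j+\delta_j$. Then $\delta_t(L)=\delta$, and any submodule $L'\subseteq\mathbb K[x]^k$ of rank $k$ satisfies*
$$\delta_t(L'\mathbf P)=\delta+\delta_{t+\delta}(L').$$

*Proof.* In a product $\mathbf y\mathbf P=\sum_jy_j\mathbf P_{j,*}$, the nonzero terms have norms $\deg y_j+t_j+\delta_j$. These are pairwise distinct, hence $\|\mathbf y\mathbf P\|_t=\|\mathbf y\|_{t+\delta}$. Both claims follow. ∎

**Splitting off one element.** For a nonzero $g\in\mathbb K[x]$ and a column $\mathbf G=(G_2,\dots,G_k)^{\mathsf T}$ of polynomials, let
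$$L(g,\mathbf G)=\{(p_1,\mathbf y)\in\mathbb K[x]^k\mid p_1+\mathbf y\mathbf G\equiv0\bmod g\}.$$
The following is the divide-and-conquer step of [14, Thm. 2.9], applied to the submodule $W_1$ of $V$.

**Lemma 2.2.** *Let $m\ge2$, $\mathbf F'=(f_2,\dots,f_m)^{\mathsf T}$ and $a'=(a_2,\dots,a_m)$. Let $g$ generate the annihilator of $f_1$, and let $\overline{\mathbf F}$ be the image of $\mathbf F'$ in $V/W_1$. Let $\mathbf P$ be an $a'$-ordered basis of $\mathcal R(\overline{\mathbf F})$, and write $\mathbf P\mathbf F'=\mathbf Gf_1$. With $\delta'=\delta_{a'}(\mathcal R(\overline{\mathbf F}))$ and $t=(a_1,a'+\delta')$, we have*
$$\delta_a(\mathcal R(\mathbf F))=(0,\delta')+\delta_t(L(g,\mathbf G)).$$

*Proof.* A vector $(p_1,\mathbf p')$ is a relation if and only if $\mathbf p'=\mathbf y\mathbf P$ for some $\mathbf y$ with $(p_1+\mathbf y\mathbf G)f_1=0$. Thus $\mathcal R(\mathbf F)=L(g,\mathbf G)\,\mathrm{diag}(1,\mathbf P)$, and Lemma 2.1 applies. ∎

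The residual $\mathbf G$ is in general not uniform modulo $g$ when $\mathbf F$ is random. For instance, $\mathbf P$ may vanish modulo $g$. We will see that the degrees depend only on a part of $\mathbf G$ which is always uniform.

## 3 Relations modulo one polynomial

In this section, $d\in\mathbb N$ and $t\in\mathbb R^k$ is a weight whose least entry is $t_1$.

### 3.1 When the modulus is a power of $x$

**Proposition 3.1.** *As $\mathbf G$ ranges over the columns of degree less than $d$, the tuple $\delta_t(L(x^d,\mathbf G))$ ranges over the connected $\varepsilon$ with $|\varepsilon|=d$. If $\mathbb K=\mathbb F_q$ and $\mathbf G$ is uniform, each such $\varepsilon$ has probability $\rho(t,\varepsilon)$.*

We follow the iterative approximant basis algorithm of [5, 19]. Let $\mathbf A=(1,G_2,\dots,G_k)^{\mathsf T}$ and $L_l=L(x^l,\mathbf G)$. Since $A_1=1$, we have $\mathbb K[x]^k/L_l\cong\mathbb K[x]/(x^l)$. Start from $\mathbf P_0=\mathbf I$ and $b=t$. Step $l$, for $0\le l<d$, is as follows.

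- Let $\mathbf r\in\mathbb K^k$ be the coefficient of $x^l$ in $\mathbf P_l\mathbf A$. It is nonzero because $L_{l+1}\ne L_l$.
- Among the indices with $r_j\neq0$, *select* the $j$ with least $b_j$.
- Subtract $r_i/r_j$ times row $j$ from each row $i\ne j$, then multiply row $j$ by $x$. This gives $\mathbf P_{l+1}$.
- Record $u_l=b_j$, and increase $b_j$ by one.

The rows of $\mathbf P_{l+1}$ lie in $L_{l+1}$ and its determinant is $x^{l+1}$, so it is a basis of $L_{l+1}$. A row $i\ne j$ is modified only if $b_i>b_j$, so $\mathbf P_{l+1}$ is $t$-ordered with row norms $b$. At the end, $\varepsilon=b-t$ equals $\delta_t(L_d)$, and the word $u_0\cdots u_{d-1}$ lists the cells of $S(t,\varepsilon)$.

Call an ordering $u_0\cdots u_{d-1}$ of a diagram *admissible* if

- $u_0=t_1$ (when $d>0$);
- each row appears in increasing order;
- $u_l\le u_{l-1}+1$ for $1\le l<d$.

A *switch* is an index $l$ with $u_l<u_{l-1}+1$. An *inversion* is a pair of cells $(u,v)$ such that $u-1<v<u$ and $u$ comes before $v$. We write $\mathrm{sw}$ and $\mathrm{inv}$ for their numbers.

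**Lemma 3.2.** *The words recorded as $\mathbf G$ varies are exactly the admissible orderings of diagrams with $d$ cells. If $\mathbb K=\mathbb F_q$, $\tau=1/q$ and $\mathbf G$ is uniform, an admissible ordering of $S(t,\varepsilon)$ has probability*
$$\tau^{e(t,\varepsilon)+\mathrm{inv}}(1-\tau)^{\mathrm{sw}}.$$

*Proof.* At step $0$ we have $r_1=1$, so $u_0=t_1$. Let $l\ge1$ and fix the coefficients of $\mathbf G$ of degree less than $l$. They determine $\mathbf P_l$ and the index $j$ selected at step $l-1$.

Row $j$ of $\mathbf P_l$ is $x$ times row $j$ of $\mathbf P_{l-1}$. Hence $r_j$ keeps its previous nonzero value, and row $j$ of $\mathbf P_l(0)$ is zero. The matrix $\mathbf P_l(0)$ has rank $k-1$, since its cokernel is that of multiplication by $x$ on $\mathbb K[x]/(x^l)$. Moreover $\mathbf P_l(0)\mathbf A(0)=0$, so its first column is a combination of the others. Deleting row $j$ and column $1$ therefore leaves an invertible matrix. It follows that $(r_i)_{i\ne j}$ is a bijective affine function of the coefficient of $x^l$ in $\mathbf G$.

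So step $l$ can select $j$, or any $j'$ with $b_{j'}<b_j=u_{l-1}+1$, and no other index. This proves the first claim. Over $\mathbb F_q$, the probability of a possible choice is $\tau^{N}$ if it is $j$, and $\tau^N(1-\tau)$ otherwise, where $N=\#\{i\mid b_i<u_l\}$.

It remains to add up the exponents $N$. Consider an index $i$ at the moment when a cell $u$ is recorded. If $t_i+\varepsilon_i<u$, then $b_i<u$, and there are $e(t,\varepsilon)$ such pairs $(i,u)$. If $t_i+\varepsilon_i>u$, then $b_i<u$ exactly when row $i$ has a cell below $u$ that is not yet recorded. This means that row $i$ has a cell in the open interval $(u-1,u)$ which is recorded after $u$. These pairs correspond bijectively to the inversions. ∎

### 3.2 Summing over the orderings

A product similar to the one below appears in the chromatic quasisymmetric functions of unit interval graphs [18], and positive expansions in the spirit of $\kappa_{\mathbf s}$ are known for LLT polynomials [2]. We do not use those results; the proof is a standard insertion argument.

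**Lemma 3.3.** *As polynomials in $\tau$, the sum over the admissible orderings of $S=S(t,\varepsilon)$ satisfies*
$$\sum\tau^{\mathrm{inv}}(1-\tau)^{\mathrm{sw}}=\prod_{j\ge2,\ \varepsilon_j>0}\bigl(1-\tau^{c_j(t,\varepsilon)}\bigr).$$

*Proof.* Note that $c_j$ is the number of cells in $(t_j-1,t_j)$. If $\varepsilon=0$ or $S=\{t_1\}$, both sides are $1$. If $\varepsilon\ne0$ and $\varepsilon_1=0$, both sides vanish, since the nonempty row that starts lowest has $c_j=0$. In the remaining case, we argue by induction on $|S|$.

Let $z$ be the largest cell, and let $j$ be its row. Removing $z$ leaves a diagram $S'$, and does not change $c_i$ for the nonempty rows $i$ of $S'$.

In an admissible ordering of $S$, the cell $z$ has a predecessor $u\ge z-1$. Its successor $v$, if any, satisfies $v<z\le u+1$. Deleting $z$ thus gives an admissible ordering of $S'$. Conversely, $z$ can be inserted in an admissible ordering of $S'$ right after any cell $u\in[z-1,z)$, provided that the cell $z-1$, if it exists, does not come after $u$.

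Such an insertion adds one switch if $u\ne z-1$, and none if $u=z-1$. It adds one inversion for each cell of $(z-1,z)$ placed after $u$. There are two cases.

- If $z-1\notin S$, then $z=t_j$ with $j\ge2$, and there are $c_j$ choices for $u$. Together they multiply the term by $(1-\tau)(1+\tau+\dots+\tau^{c_j-1})=1-\tau^{c_j}$.
- If $z-1\in S$, let $c$ be the number of cells of $(z-1,z)$ placed after $z-1$. The choices together multiply the term by $\tau^c+(1-\tau)(1+\tau+\dots+\tau^{c-1})=1$.

In both cases, the right-hand side changes by the same factor. ∎

*Proof of Proposition 3.1.* The probability follows from Lemmas 3.2 and 3.3. Taking $\tau=1/2$ in Lemma 3.3 shows that an admissible ordering exists if and only if $\varepsilon$ is connected. With Lemma 3.2, this gives the range over any field. ∎

### 3.3 When the modulus is arbitrary

We expand fractions in the field $\mathbb K((x^{-1}))$, to which the degree extends. Each of its elements is the sum of a polynomial and of a *fractional part* of negative degree.

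For a column $\mathbf h=(h_2,\dots,h_k)^{\mathsf T}$ over this field, let $J(\mathbf h)$ be the list of the coefficients of $x^{-l}$ in $h_j$, for
$$2\le j\le k,\qquad 1\le l<d+t_1-t_j.$$
This defines a linear map onto a finite-dimensional space $\mathcal J$. Call $\mathbf h$ *negligible* if $\deg h_j<t_j-t_1-d$ for all $j$. Since $t_j-t_1$ is not an integer, $J(\mathbf h)=0$ holds exactly when $\mathbf h$ is the sum of a polynomial column and a negligible column.

**Lemma 3.4.** *If $g$ and $\tilde g$ have degree $d$ and $J(\mathbf G/g)=J(\tilde{\mathbf G}/\tilde g)$, then $\delta_t(L(g,\mathbf G))=\delta_t(L(\tilde g,\tilde{\mathbf G}))$.*

*Proof.* Put $\mathbf h=\mathbf G/g$ and $t'=(t_2,\dots,t_k)$. The elements of $L(g,\mathbf G)$ are the vectors $(g\,(y_1-\mathbf y\mathbf h),\mathbf y)$ with $(y_1,\mathbf y)\in\mathbb K[x]^k$. Their norms are
$$\max\bigl(t_1+d+\deg(y_1-\mathbf y\mathbf h),\ \|\mathbf y\|_{t'}\bigr).$$
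This expression involves only $d$ and $\mathbf h$. Adding a polynomial column to $\mathbf h$ merely translates $y_1$. Adding a negligible column $\mathbf n$ changes $y_1-\mathbf y\mathbf h$ by $-\mathbf y\mathbf n$. For $\mathbf y\ne0$ we have $t_1+d+\deg(\mathbf y\mathbf n)<\|\mathbf y\|_{t'}$, so the maximum is unchanged. The two modules thus have the same set of norms, and this set determines $\delta_t$. ∎

The next lemma is the reason for listing the elements by nondecreasing shift.

**Lemma 3.5.** *Let $g$ have degree $d$. Let $\mathbf P=(P_{ji})_{2\le j,i\le k}$ be a nonsingular polynomial matrix with $\deg P_{ji}<t_j-t_1$ for all $j,i$. Then the linear map $\mathbf v\mapsto J(\mathbf P\mathbf v/g)$, on columns of degree less than $d$, is onto $\mathcal J$.*

*Proof.* Given $\mathbf h$, let $\mathbf z$ be the fractional part of $\mathbf P^{-1}\mathbf h$. Then $\mathbf h-\mathbf P\mathbf z$ is polynomial, so $J(\mathbf P\mathbf z)=J(\mathbf h)$. Let $\mathbf v$ be the polynomial part of $g\mathbf z$. It has degree less than $d$, and $\mathbf z-\mathbf v/g$ has degree less than $-d$. By the degree bounds on $\mathbf P$, the column $\mathbf P(\mathbf z-\mathbf v/g)$ is negligible. Hence $J(\mathbf P\mathbf v/g)=J(\mathbf h)$. ∎

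**Proposition 3.6.** *Let $g$ and $\mathbf P$ be as in Lemma 3.5, and let $\mathbf G_0$ be any polynomial column. As $\mathbf v$ ranges over the columns of degree less than $d$, the tuple $\delta_t(L(g,\mathbf G_0+\mathbf P\mathbf v))$ ranges over the connected $\varepsilon$ with $|\varepsilon|=d$. If $\mathbb K=\mathbb F_q$ and $\mathbf v$ is uniform, each such $\varepsilon$ has probability $\rho(t,\varepsilon)$.*

*Proof.* By Lemma 3.5, the affine map $\mathbf v\mapsto J((\mathbf G_0+\mathbf P\mathbf v)/g)$ is onto $\mathcal J$. So is the map $\mathbf G\mapsto J(\mathbf G/x^d)$ on columns of degree less than $d$, because $d+t_1-t_j<d$. Over $\mathbb F_q$, both maps therefore send the uniform distribution to the uniform distribution. By Lemma 3.4, the minimal degree is the same function of $J$ in both cases, and Proposition 3.1 concludes. ∎

## 4 The Hermite degree

The results of this section are essentially classical [12, Ch. II, §4], [13, 20]. We prove them in the form that we need.

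We write $\lambda'$ for the conjugate of a partition $\lambda$, and $\nu\prec\lambda$ if $\lambda_1\ge\nu_1\ge\lambda_2\ge\nu_2\ge\cdots$. The latter means that $\nu'$ is obtained from $\lambda'$ by subtracting $1$ at the indices of some finite set $I$. An *end* of $I$ is a $k\in I$ with $k+1\notin I$. Put
$$\psi_\tau(\lambda,\nu)=\prod_{k\ge1,\ k\notin I}\tau^{\lambda'_k}\prod_{k\text{ end of }I}\bigl(1-\tau^{\lambda'_k-\lambda'_{k+1}}\bigr).$$

**Lemma 4.1.** *Let $T=\bigoplus_i\mathbb K[x]/(\pi^{\lambda_i})$. As $f$ ranges over $T$, the partition of exponents of $T/\mathbb K[x]f$ ranges over all $\nu\prec\lambda$. If $\mathbb K=\mathbb F_q$ and $f$ is uniform, $\nu$ has probability $\psi_\tau(\lambda,\nu)$, where $\tau=q^{-\deg\pi}$.*

*Proof.* Let $v_i\in\{0,\dots,\lambda_i\}$ be the $\pi$-adic valuation of the $i$th component of $f$. In $T/\pi^kT$, the element $f$ generates a submodule of length
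$$o_k=\max\bigl(0,\ \max_i(\min(\lambda_i,k)-v_i)\bigr).$$
Thus $\nu'_k=\lambda'_k-(o_k-o_{k-1})$, and $o_k-o_{k-1}\in\{0,1\}$.

Fix a finite set $I$ of positive integers and let $y_k=|I\cap[1,k]|$. The quantity $\min(\lambda_i,k)-y_k$ is maximal at $k=\lambda_i$. So $o_k\le y_k$ holds for all $k$ if and only if $v_i\ge\lambda_i-y_{\lambda_i}$ for all $i$. Over $\mathbb F_q$, this event has probability $\prod_{k\notin I}\tau^{\lambda'_k}$.

Assume it holds. Since $o$ increases by steps of $0$ or $1$, we have $o=y$ if and only if $o_k=y_k$ at each end $k$ of $I$. At such a $k$, a component with $\lambda_i\ne k$ gives $\min(\lambda_i,k)-v_i<y_k$. Equality thus means that one of the $\lambda'_k-\lambda'_{k+1}$ components with $\lambda_i=k$ has $v_i=k-y_k$. Each of them does so independently with probability $1-\tau$, which gives the formula.

Over any field, these conditions can be met if and only if $\lambda'_k>\lambda'_{k+1}$ at each end of $I$. This is the condition for $I$ to define a partition $\nu\prec\lambda$. ∎

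**Proposition 4.2.** *The Hermite degrees of the $\mathbf F\in V^m$ are exactly the tuples allowed by $\mathbf M$. If $\mathbb K=\mathbb F_q$ and $\mathbf F$ is uniform, $\mu$ has probability*
$$h_{\mathbf M}(\mu)=\sum\ \prod_{\pi\mid\det\mathbf M}\ \prod_{i=1}^m\psi_{q^{-\deg\pi}}(\nu^{\pi,i-1},\nu^{\pi,i}).$$
*The sum is over the families of chains $\lambda^\pi=\nu^{\pi,0}\succ\dots\succ\nu^{\pi,m}$ such that, for all $i$,*
$$\mu_i=\sum_\pi\deg(\pi)\bigl(|\nu^{\pi,i-1}|-|\nu^{\pi,i}|\bigr).$$

*Proof.* Let $\nu^{\pi,i}$ be the partition of exponents of the $\pi$-primary part of $V/W_i$. The primary components of $f_i$ in $V/W_{i-1}$ can be chosen freely. If $\mathbf F$ is uniform, they are uniform and independent given $f_1,\dots,f_{i-1}$. Lemma 4.1 then gives the formula, and shows that every family of chains occurs.

Now consider a chain from $\lambda$ whose sizes drop by $\eta_1,\dots,\eta_m$. Completed by removing the remaining boxes one by one, it is a semistandard tableau of shape $\lambda$ whose content is a permutation of $(\eta,1,\dots,1)$. Such a tableau exists if and only if $\lambda$ dominates the sorted content; this is the positivity criterion for Kostka numbers [12, Ch. I].

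Dominance implies that any $k$ entries of $\eta$ sum to at most $\lambda_1+\dots+\lambda_k$. Conversely, these inequalities survive the padding by ones, because the partial sums of $\lambda$ grow by at least one until they reach $|\lambda|$. ∎

## 5 Relations modulo arbitrary matrices

Define the *class* of $\mathbf F\in V^m$ as
$$[\mathbf F]=\{f_1\}\times(f_2+W_1)\times\dots\times(f_m+W_{m-1}).$$
All elements of $[\mathbf F]$ define the same submodules $W_i$. Hence the classes partition $V^m$, and the Hermite degree is constant on each class.

**Proposition 5.1.** *Let $\mathbf F$ have Hermite degree $\mu$. The $\mathbf s$-minimal degrees of the elements of $[\mathbf F]$ are exactly the tuples that have a connected layering of type $\mu$. If $\mathbb K=\mathbb F_q$, a uniform element of $[\mathbf F]$ has $\mathbf s$-minimal degree $\delta$ with probability $\kappa_{\mathbf s}(\mu,\delta)$.*

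*Proof.* We use induction on $m$, for all $V$ and all increasing weights $a$. For $m=1$ we have $\delta=\mu$, and the claim is clear. Let $m\ge2$, and take the notation of Lemma 2.2, so that $d=\deg g=\mu_1$.

Dropping the first entry and reducing modulo $W_1$ maps $[\mathbf F]$ onto $[\overline{\mathbf F}]$. The Hermite degree of $\overline{\mathbf F}$ is $(\mu_2,\dots,\mu_m)$. Each fibre of this map consists of the columns with first entry $f_1$ and other entries $\mathbf F'_0+\mathbf vf_1$. Here $\mathbf F'_0$ is fixed, and $\mathbf v$ ranges bijectively over the columns of degree less than $d$. In particular, a uniform element of $[\mathbf F]$ has a uniform image, and $\mathbf v$ is uniform given that image.

Fix the image. This fixes $\mathbf P$, $\delta'$ and $t=(a_1,a'+\delta')$. Writing $\mathbf P\mathbf F_0'=\mathbf G_0f_1$, the residual of Lemma 2.2 is $\mathbf G_0+\mathbf P\mathbf v$. Row $j$ of $\mathbf P$ has norm $t_j$ and $a$ is increasing, so
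$$\deg P_{ji}\le t_j-a_i<t_j-t_1\qquad(2\le j,i\le m).$$
Proposition 3.6 thus applies. On the fibre, the minimal degree is $(0,\delta')+\varepsilon$, where $\varepsilon$ ranges over the tuples with sum $\mu_1$ that are connected for $t$. Over $\mathbb F_q$, the tuple $\varepsilon$ has probability $\rho(t,\varepsilon)$.

A layering of $\delta$ of type $\mu$ consists of a first layer $\varepsilon^1$ with sum $\mu_1$ and of a layering of type $(\mu_2,\dots,\mu_m)$ of the tuple $\delta'$ given by $(0,\delta')=\delta-\varepsilon^1$. Its first weight is $t^1=(a_1,a'+\delta')$. The induction hypothesis for $\overline{\mathbf F}$ now gives both claims. ∎

*Proof of Theorem 1.1.* Since $\det\mathbf M$ annihilates $V$, the linear map $(U_{ij})_{j<i}\mapsto\sum_{j<i}U_{ij}f_j$, on polynomials of degree less than $D$, is onto $W_{i-1}$. So $\mathbf{UF}$ is uniform in $[\mathbf F]$, and Proposition 5.1 gives the first item. The second follows by conditioning on the class. ∎

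*Proof of Theorem 1.2.* Combine the first claims of Propositions 4.2 and 5.1. ∎

*Proof of Theorem 1.3.* In Lemma 4.1, the case $I=\{1,\dots,\lambda_1\}$ removes the largest part of a nonempty $\lambda$, and it has probability at least $1-\tau$. Requiring this at each step and for each $\pi$, we see that $\mu^*=(\deg\phi_1,\dots,\deg\phi_m)$ satisfies
$$h_{\mathbf M}(\mu^*)\ge\prod_{i\le\min(m,r)}\ \prod_{\pi\mid\phi_i}(1-q^{-\deg\pi}).$$

Build a layering of type $\mu^*$ greedily: for $i=m,\dots,1$, let the cells of layer $i$ be the $\mu^*_i$ smallest elements of $\bigcup_{j\ge i}(t^i_j+\mathbb N)$. In such a layer, every $t^i_j+\varepsilon^i_j$ exceeds all the cells. Hence $e=0$, and for a nonempty row $j$, the integer $c_j$ is the number of entries of $t^i$ below $t^i_j$. These integers are distinct and lie in $\{1,\dots,m-i\}$ for $j>i$. So $\rho(t^i,\varepsilon^i)\ge\gamma_{m-i}$, while an empty layer contributes $1$.

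By Theorem 1.1, the sum $\delta^*$ of these layers occurs with at least the announced probability. It remains to see that $\delta^*$ is the generic degree.

The diagram $S(a,\delta)$ is the row rank profile of the vectors $x^lf_j$ ordered by $a_j+l$. The generic degree therefore occurs, over any extension of $\mathbb K$, wherever a fixed nonzero minor does not vanish. This minor has degree at most $D$ in the coordinates of $\mathbf F$. So over $\mathbb F_{q^N}$, the probability of the generic degree tends to $1$ as $N\to\infty$. Extending the field changes neither the $\phi_i$ nor $\delta^*$, and our lower bound for $\delta^*$ also tends to $1$. The two tuples are thus equal. ∎

The selection rule found in the proof of Lemma 3.2 realizes $\rho$. By Theorem 1.1, the following procedure therefore has exactly the stated output distribution.

> **Algorithm 1: SampleMinimalDegree**
>
> *Input:* $q$; a nondecreasing shift $\mathbf s$; the pairs $(\deg\pi,\lambda^\pi)$ for $\pi\mid\det\mathbf M$.
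>
> *Output:* a tuple distributed as the $\mathbf s$-minimal degree of a uniform $\mathbf F\in V^m$.
>
> 1. Draw $\mu$ by running the chains of Proposition 4.2, and set $b\leftarrow a$.
> 2. For $i=m,\dots,1$ such that $\mu_i>0$, set $j\leftarrow i$ and $b_j\leftarrow b_j+1$, then repeat $\mu_i-1$ times:
>    - scan the indices $j'\ge i$ with $b_{j'}<b_j$ by increasing $b_{j'}$, accepting each with probability $1-1/q$;
>    - replace $j$ by the first accepted index, if there is one;
>    - set $b_j\leftarrow b_j+1$.
> 3. Return $b-a$.

**When the input module is an ideal.** For $n=1$, the modulus is a polynomial $M$ and the answers simplify. The *components* of $\delta$ are the connected components of the union of the intervals $[a_j,a_j+\delta_j]$ with $\delta_j>0$. The *size* of a component is its number of cells.

**Corollary 5.2.** *Let $n=1$ and let $\mathbb K$ be any field. A tuple $\delta$ with components of sizes $d_1,\dots,d_k$ is an $\mathbf s$-minimal degree modulo $M$ if and only if $M$ has a divisor $g_1\cdots g_k$ with $\deg g_i=d_i$ for all $i$.*

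*Proof.* Here $\mu$ is allowed if and only if $M$ is divisible by a product of polynomials of degrees $\mu_1,\dots,\mu_m$. In a connected layering, each layer lies in one component, so grouping the factors by component gives the $g_i$. Conversely, take as layer $i$ the component that starts at $a_i$ if there is one, and zero otherwise. This layering is connected, and the nonzero entries of its type are the $d_i$. ∎

**Corollary 5.3.** *Let $n=1$, $\mathbb K=\mathbb F_q$, and let $M$ be irreducible of degree $D$. Let $|\delta|=D$, and let $i$ be the first index with $\delta_i>0$. A uniform $\mathbf F$ has $\mathbf s$-minimal degree $\delta$ with probability*
$$(1-q^{-D})\,q^{-e(a,\delta)}\prod_{j>i,\ \delta_j>0}\bigl(1-q^{-c_j(a,\delta)}\bigr).$$

*Proof.* If $\mathbf F\neq0$, the Hermite degree has one nonzero entry, equal to $D$, at the index of the first nonzero element of $\mathbf F$. There is then a single nonzero layer, which can equal $\delta$ and be connected only if that index is $i$. This index is $i$ with probability $q^{-(i-1)D}(1-q^{-D})$. Finally, $e(a,\delta)=e(t^i,\delta)+(i-1)D$, since $a_1,\dots,a_{i-1}$ lie below all the cells. ∎

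For $\mathbf s=\mathbf 0$ and $\delta=(d,\dots,d)$, this probability is $(1-q^{-D})\gamma_{m-1}$. Multiplying by $q^{mD}/|\mathrm{GL}_m(\mathbb F_q)|$ recovers the number $q^{m(m-1)(d-1)}(q^{md}-1)/(q^m-1)$ of splitting subspaces found in [7, 8].

## References

[1] A. Abreu, A. Nigro, S. Ram. Counting points on Hessenberg varieties over finite fields. arXiv:2411.05096.

[2] P. Alexandersson, R. Sulzgruber. A combinatorial expansion of vertical-strip LLT polynomials in the basis of elementary symmetric functions. *Adv. Math.* 400 (2022).

[3] R. Alvarenga, L. Moço. Hall algebras and Hecke modifications of vector bundles. arXiv:2506.00186.

[4] P. Baumann, C. Kassel. The Hall algebra of the category of coherent sheaves on the projective line. *J. Reine Angew. Math.* 533 (2001).

[5] B. Beckermann, G. Labahn. A uniform approach for the fast computation of matrix-type Padé approximants. *SIAM J. Matrix Anal. Appl.* 15 (1994).

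[6] B. Beckermann, G. Labahn, G. Villard. Shifted normal forms of polynomial matrices. *ISSAC 1999*.

[7] E. A. Bender, R. Coley, D. P. Robbins, H. Rumsey. Enumeration of subspaces by dimension sequence. *J. Combin. Theory Ser. A* 59 (1992).

[8] E. Chen, D. Tseng. The splitting subspace conjecture. *Finite Fields Appl.* 24 (2013).

[9] E. Guerrini, R. Lebreton, I. Zappatore. On the uniqueness of simultaneous rational function reconstruction. *ISSAC 2020*. arXiv:2002.08748.

[10] C.-P. Jeannerod, V. Neiger, É. Schost, G. Villard. Fast computation of minimal interpolation bases in Popov form for arbitrary shifts. *ISSAC 2016*. arXiv:1602.00651.

[11] M. Kapranov. Eisenstein series and quantum affine algebras. *J. Math. Sci.* 84 (1997).

[12] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press, 1995.

[13] E. Marques de Sá. On the diagonals of integral matrices. *Czechoslovak Math. J.* 30 (1980).

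[14] V. Neiger, T. X. Vu. Computing canonical bases of modules of univariate relations. *ISSAC 2017*. arXiv:1705.10649.

[15] S. Ram. Subspace profiles over finite fields and $q$-Whittaker expansions of symmetric functions. arXiv:2309.16607.

[16] S. Ram. Enumerating matrices with prescribed entries in an adjoint orbit. arXiv:2606.27497.

[17] H. H. Rosenbrock. *State-Space and Multivariable Theory*. Nelson, 1970.

[18] J. Shareshian, M. L. Wachs. Chromatic quasisymmetric functions. *Adv. Math.* 295 (2016).

[19] M. Van Barel, A. Bultheel. A general module theoretic framework for vector M-Padé and matrix rational interpolation. *Numer. Algorithms* 3 (1992).

[20] I. Zaballa. Controllability and Hermite indices of matrix pairs. *Internat. J. Control* 68 (1997).
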